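\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathsf S}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

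\title{Minimax Optimal Learning for Entropy-Regularized\\ Markov Decision Processes via Shared Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo estimators for entropy-regularized Markov decision processes on Polish spaces consume two kinds of random variables: noise variables that drive the transitions, and actions drawn from a reference measure. Meunier, Reisinger and Zhang showed that polynomially many suffice when the discount factor is small enough. We ask how many are needed if a variable, once drawn, may be used at every state.

We answer this question up to universal constants for every discount factor $\gamma\in[1/2,1)$ and every regularization parameter $\tau>0$. Let $H=(1-\gamma)^{-1}$ and let $R$ be the range of the discounted cost. With $N$ noise variables and $K$ actions, the minimax $L^2$ error for an optimal Q-value is of order
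\[
\min\Big\{R,\;R\sqrt{H/N}+\frac{R^2H}{\tau N}+\tau\log\Big(1+\big(e^{R/(2\tau)}-1\big)\sqrt{H/K}\Big)\Big\}.
\]
The dynamics and the bounded cost need only be measurable. The rate is attained by plain sampled value iteration with one shared batch per iteration, for which we prove that sampling errors do not accumulate over the iterations. We also determine the minimax regret of a learned policy, and the exact order of the additional error caused by using the same sample in all iterations.
\end{abstract}

\section{Introduction}

On large or continuous spaces, the optimal Q-function of a Markov decision process (MDP) usually has to be estimated from samples. Meunier, Reisinger and Zhang \cite{MRZ} showed that entropy regularization makes this possible on arbitrary Polish state and action spaces. Their estimators are built from two families of independent random variables: actions drawn from the reference measure, and noise variables $U$ that produce a next state $f(s,a,U)$. They measure an estimator by the number of such variables it requires. Their best bound for accuracy $\varepsilon$ is $\mathcal O(\varepsilon^{-\kappa})$ with some $\kappa>2$, under a smallness condition on the discount factor.

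That bound charges a new variable for every query. However, one noise variable can be inserted into $f(s,a,\cdot)$ at every pair $(s,a)$, and one action can be tried at every state. This suggests the following question: \emph{how many independent random variables are really needed?}

This count matters whenever the variables are data. For instance, the dynamics of a system may be known, while its disturbances and the actions of a reference controller are available only through a finite record. Reuse is not obviously safe. The optimization over actions can exploit the accidents of a fixed sample, and when $f$ is merely measurable, empirical averages need not converge uniformly over states and actions.

We determine the optimal number of variables of each kind, with the sharp dependence on the accuracy, the horizon and the regularization parameter. Our results concern independent samples. The number of evaluations of $f$ is a different resource, which we discuss in Remark \ref{rem:cost}.

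\subsection{Outline of Main Results}

\paragraph{Entropy-Regularized MDPs.}
Let $\nu$ be the law of the noise, $\mu$ the reference measure, $c$ a cost with values in $[c_{\min},c_{\max}]$, $\gamma$ the discount factor and $\tau$ the regularization parameter. The optimal Q-function solves
\begin{equation}\label{eq:bellman}
Q^\star=c+\gamma P_\nu T_\mu Q^\star,
\end{equation}
where
\[
P_\nu V(s,a)\coloneqq\int V(f(s,a,u))\,\nu(\diff u),\qquad
T_\mu Q(s)\coloneqq-\tau\log\int e^{-Q(s,a)/\tau}\mu(\diff a).
\]
Throughout the paper,
\begin{equation}\label{eq:params}
H\coloneqq(1-\gamma)^{-1},\qquad R\coloneqq H(c_{\max}-c_{\min}),\qquad L\coloneqq e^{R/\tau}.
\end{equation}
The constant $L$ is the $L^2$ Lipschitz constant used in \cite{MRZ} for the sampled version of $T_\mu$. The error bounds there require $\gamma L<1$, or the same condition with another constant. Note that $\gamma L<1$ means $\tau>R/\log(1/\gamma)$, which for long horizons is about $RH$.

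\paragraph{An Iterative Estimator with Shared Samples.}
We iterate \eqref{eq:bellman} $n$ times. In each iteration we replace $\nu$ and $\mu$ by the empirical measures of a fresh batch, and use that batch at all states and actions. This is the simple iterative estimator of \cite{MRZ} with its samples shared across the branches of the recursion.

\begin{itemize}
\item With $M_0$ noise variables and $K_0$ actions in each batch, the $L^2$ error is at most
\[
\gamma^nR+R\sqrt{\frac2{M_0}}+\frac{R^2}{2\tau M_0}+2\tau\arsinh\frac{\sqrt L-1}{2\sqrt{K_0}}
\]
(Theorem \ref{thm:error}). There is no condition on $\gamma$ or $\tau$. For given $R$ and $\tau$, the sampling terms depend on neither $n$ nor $\gamma$.
\item With geometrically decreasing batches, the estimator is minimax optimal (Theorem \ref{thm:minimax}). No logarithmic factor separates the upper and lower bounds. In particular, $L$ does not limit the discount factors that can be handled. It determines how many actions must be drawn.
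\end{itemize}

\paragraph{Policies and Stationary Empirical Models.}
The same method gives two further sharp results.
\begin{itemize}
\item When $\mu$ is known, the Gibbs policy of the estimator has expected regret at most of order $\min\{R,R^2/\tau,R^2H/(\tau N)\}$. This is again minimax optimal (Theorem \ref{thm:policy}).
\item One may instead use all samples in every iteration, that is, solve a single stationary empirical MDP. This is not minimax optimal in general. Its worst-case error contains the additional terms $RH^2/N$ and $\tau\log(1+(L-1)H^2/K)$, and no others (Theorem \ref{thm:stationary}).
\end{itemize}

Table \ref{tab:summary} lists the resulting sample sizes.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Estimator}&\textbf{Result}&\textbf{Noise variables}&\textbf{Actions}\\ \hline
Simple iterative, $\gamma L<1$&\cite{MRZ}&\multicolumn{2}{c|}{$\varepsilon^{-\mathcal O(\log(1/\varepsilon))}$}\\ \hline
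Unbiased multilevel, small $\gamma$&\cite{MRZ}&\multicolumn{2}{c|}{$\mathcal O(\varepsilon^{-\kappa})$, $\kappa>2$}\\ \hline
Shared samples (optimal)&Thm.~\ref{thm:minimax}&$N^\star=HR^2/\varepsilon^2$&$K^\star=H\tau^2(\sqrt L-1)^2/\varepsilon^2$\\ \hline
Stationary empirical MDP&Thm.~\ref{thm:stationary}&$N^\star+H^2R/\varepsilon$&$K^\star+H^2\tau(L-1)/\varepsilon$\\ \hline
\end{tabular}
\caption{Numbers of independent random variables for $L^2$ error $\varepsilon$. The last two rows are necessary and sufficient up to universal constants, for $\gamma\ge1/2$ and $\varepsilon$ below a small constant times $\min\{R,\tau\}$. The bounds of \cite{MRZ} also bound the number of evaluations of $f$; ours do not.}
\label{tab:summary}
\end{table}

\subsection{Most Related Works}

\paragraph{Monte Carlo Planning.}
Sparse sampling \cite{KMN} estimates the value of one state at a cost independent of the state space. Polynomial bounds for finitely many actions were obtained in \cite{Grill,Beck}, and \cite{Dam} lowers the exponent of \cite{Grill} for a different smoothing of the Bellman operator. Nested expectations of fixed depth are treated in \cite{SW}. These works count queries and draw fresh samples at each node. For general action spaces, the closest work is \cite{MRZ}, whose model we adopt.

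\paragraph{Control with Known Dynamics and Unknown Noise.}
Reusing samples is an old idea; see \cite{Rust,NJ}. Empirical value iteration \cite{HJK} draws one shared batch of noise variables per iteration, exactly as we do, and its guarantees depend on the logarithms of the numbers of states and actions. Limit theorems for sample average approximations of control problems are proved in \cite{SC,MS}. Minimax rates are known for robust control under Lipschitz and boundedness assumptions \cite{Wang}, and for online learning with finitely many noise values, in terms of an effective dimension \cite{Wan}. We make no assumption on regularity, dimension or cardinality. We are not aware of an earlier sharp bound on the number of samples needed from the reference measure.

\paragraph{Minimax Rates for Regularized MDPs.}
For finite MDPs with a known reference policy, costs in $[0,1]$ and $N$ samples per state-action pair, Liu \cite{Liu} bounds the error of the Q-function by $\mathcal O(\sqrt{H^3\iota/N})$ and the regret by $\mathcal O(\min\{\sqrt{H^3\iota/N},H^3\iota/(\tau N)\})$. Here $\iota$ is logarithmic in $N$ and in the number of pairs, and $N\gtrsim H\iota$. The regret bound is shown there to be optimal up to logarithms.

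A table with one next state for each pair is a single noise variable in our sense, so these rates can be compared with ours at $R=H$. We show that the regret bound $H^3/(\tau N)$ holds on arbitrary spaces without the factor $\iota$. On such spaces, however, the alternative bound $\sqrt{H^3/N}$ fails, and the error of the Q-function acquires the additional term $H^3/(\tau N)$.

\paragraph{Techniques.}
Our variance recursion and the waiting states in our lower bounds are adapted from \cite{AMK}; waiting states are also used in \cite{Liu}. The testing arguments are standard \cite{Tsy}. We use a change of measure as in information-theoretic generalization bounds \cite{XR}, and Hoeffding's averaging over permutations \cite{Hoe}. Looking for a function that makes an inequality reproduce itself from step to step is in the spirit of Burkholder's method \cite{Bur}. The new ingredients are the particular functions in Lemmas \ref{lem:h}, \ref{lem:phi} and \ref{lem:g}, which do so for the sampled Bellman recursion.

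\subsection{Notation and Paper Structure}

We write $\cP(\mathcal X)$ for the Borel probability measures on $\mathcal X$, $[N]=\{1,\dots,N\}$, and $x_\pm=\max\{\pm x,0\}$. For a kernel $\pi$ from $\cS$ to $\cA$, we set $\pi q(s)=\int q(s,a)\pi(\diff a|s)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

Section \ref{sec:main} states the results. Section \ref{sec:error} proves the error bound and Section \ref{sec:minimax} the minimax rate. Sections \ref{sec:policy} and \ref{sec:stationary} treat policies and the stationary empirical MDP. The technical lemmas are proved in Appendix \ref{app}.

\section{Main Results}\label{sec:main}

\subsection{Formulation of Regularized MDPs}

The following two assumptions are in force throughout.

\begin{assumption}\label{ass:model}
The spaces $\cS$, $\cA$ and $\cU$ are Polish. The maps $f:\cS\times\cA\times\cU\to\cS$ and $c:\cS\times\cA\to[c_{\min},c_{\max}]$ are measurable, where $0\le c_{\min}<c_{\max}<\infty$. Moreover, $\nu\in\cP(\cU)$, $\mu\in\cP(\cA)$, $\gamma\in(0,1)$ and $\tau>0$. We use the notation \eqref{eq:params} and put $\beta\coloneqq Hc_{\max}$.
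\end{assumption}

\begin{assumption}\label{ass:samples}
The samples $U_1,\dots,U_N\sim\nu$ and $A_1,\dots,A_K\sim\mu$ are mutually independent, and $N,K\ge1$.
\end{assumption}

Every transition kernel on Polish spaces can be represented by such a pair $(f,\nu)$. For a policy $\pi=(\pi_t)_{t\ge0}$, let
\[
V^\pi(s)\coloneqq\E\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\KL(\pi_t(\cdot|s_t)|\mu)\big),\qquad s_0=s.
\]
By \cite[Appendix B]{Ker}, equation \eqref{eq:bellman} has a unique bounded solution, the optimal value function is $V^\star=T_\mu Q^\star$, and $\pi^\star(\diff a|s)\propto e^{-Q^\star(s,a)/\tau}\mu(\diff a)$ is an optimal policy.

We call $\mathfrak D=(\cS,\cA,\cU,f,c,s_0,a_0)$, with $(s_0,a_0)\in\cS\times\cA$, a \emph{design}. For fixed $c_{\min},c_{\max},\gamma$ and $\tau$, the minimax error is
\begin{equation}\label{eq:risk}
\mathfrak R(N,K)\coloneqq\sup_{\mathfrak D}\;\inf_{\hat Q}\;\sup_{\nu,\mu}\;\big\|\hat Q-Q^\star(s_0,a_0)\big\|_{L^2}.
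\end{equation}
The infimum runs over all possibly randomized functions of the samples. They may depend on $\mathfrak D$, but not on $\nu$ or $\mu$.

\begin{remark}[Relation to the oracle of \cite{MRZ}]
In \cite{MRZ} the noise variables are hidden, and only the values $f(s,a,U_i)$ and $c(s,a)$ are observed. Our Q-function estimators use nothing more than these values and the sampled actions. Our lower bounds hold even when $f$ and $c$ are known and the $U_i$ are revealed. The minimax rate is therefore the same in both settings.
\end{remark}

\subsection{The Shared-Sample Estimator and Its Error Bound}

\begin{definition}\label{def:estimator}
Let $n\ge0$, and let $M_0\ge\dots\ge M_{n-1}\ge1$ and $K_0\ge\dots\ge K_{n-1}\ge1$ be integers with sums at most $N$ and $K$, respectively. Take disjoint batches of $M_t$ noise variables and $K_t$ actions, and let $\hat\nu_t$ and $\hat\mu_t$ be their empirical measures. Define
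\[
\hat Q_n\coloneqq\beta,\qquad \hat Q_t\coloneqq c+\gamma P_{\hat\nu_t}T_{\hat\mu_t}\hat Q_{t+1},\quad t=n-1,\dots,0.
\]
We call $\hat Q_0$ the \emph{shared-sample estimator}. For $n\ge1$, its effective batch sizes are the weighted harmonic means
\[
\frac1{\overline M}\coloneqq\sum_{t<n}\frac{w_t}{M_t},\qquad\frac1{\overline K}\coloneqq\sum_{t<n}\frac{w_t}{K_t},
\]
where $w_t\coloneqq(1-\gamma)\gamma^t$ for $t<n-1$ and $w_{n-1}\coloneqq\gamma^{n-1}$. These weights sum to one.
\end{definition}

\begin{theorem}\label{thm:error}
For all $n\ge1$ and $(s,a)\in\cS\times\cA$,
\begin{equation}\label{eq:error}
\big\|\hat Q_0(s,a)-Q^\star(s,a)\big\|_{L^2}\le\gamma^nR+R\sqrt{\frac2{\overline M}}+\frac{R^2}{2\tau\overline M}+2\tau\arsinh\frac{\sqrt L-1}{2\sqrt{\overline K}}.
\end{equation}
\end{theorem}

Section \ref{sec:error} contains the proof.

\begin{remark}[Sources of error]
The first term in \eqref{eq:error} comes from stopping the iteration. The second is the fluctuation due to the noise variables. The third is the bias that arises because the controller adapts its actions to the sampled noise, and it is the regularization that keeps this bias small. The last term is the error due to sampling the actions. It is at most $\tau(\sqrt L-1)\overline K^{-1/2}$, and grows only logarithmically in $L/\overline K$.
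\end{remark}

\subsection{The Minimax Sample Complexity}

We split the budgets according to
\begin{equation}\label{eq:allocation}
N_{[t]}\coloneqq\big\lfloor(1-\sqrt\gamma)\gamma^{t/2}N\big\rfloor,\qquad K_{[t]}\coloneqq\big\lfloor(1-\sqrt\gamma)\gamma^{t/2}K\big\rfloor,\qquad t\ge0,
\end{equation}
and define
\[
\rho(N,K)\coloneqq\min\Bigg\{R,\;R\sqrt{\frac HN}+\frac{R^2H}{\tau N}+\tau\log\bigg(1+(\sqrt L-1)\sqrt{\frac HK}\bigg)\Bigg\}.
\]

\begin{theorem}\label{thm:minimax}
\leavevmode
\begin{enumerate}[(i)]
\item Let $n$ be the first $t$ with $\min\{N_{[t]},K_{[t]}\}=0$, and take $M_t=N_{[t]}$ and $K_t=K_{[t]}$ for $t<n$. Then $\|\hat Q_0(s,a)-Q^\star(s,a)\|_{L^2}\le9\rho(N,K)$ for all $(s,a)$.
\item If $\gamma\ge1/2$, then $\mathfrak R(N,K)\asymp\rho(N,K)$. The lower bound already holds for designs with finite spaces.
\end{enumerate}
\end{theorem}

The theorem is proved in Section \ref{sec:minimax}.

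\begin{remark}[Sample sizes]
Let $\gamma\ge1/2$ and let $c_0$ be a small universal constant. By inverting $\rho$, the sample sizes that are necessary and sufficient for error $\varepsilon$ are
\[
N\asymp\frac{HR^2}{\varepsilon\min\{\varepsilon,\tau\}}\quad(\varepsilon\le c_0R),\qquad
K\asymp\frac{H\tau^2(\sqrt L-1)^2}{\varepsilon^2}\quad(\varepsilon\le c_0\min\{R,\tau\}).
\]
For $\tau\ge R$ both are of order $HR^2/\varepsilon^2$. For smaller $\tau$, the number of noise variables remains polynomial in all parameters, and only the number of actions is exponential in $R/\tau$. Some regularization is indispensable: for fixed $N$, the minimax error is of order $R$ once $\tau\le RH/N$.
\end{remark}

\subsection{The Regret of the Induced Policy}

Executing a policy requires fresh samples from $\mu$ in any case, so in this subsection we regard $\mu$ as known. Let $\bar Q_t$ be given by Definition \ref{def:estimator} with $\mu$ in place of every $\hat\mu_t$, and set
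\begin{equation}\label{eq:policy}
\hat\pi_t(\diff a|s)\propto e^{-\bar Q_t(s,a)/\tau}\mu(\diff a)\quad(t<n),\qquad\hat\pi_t=\mu\quad(t\ge n).
\end{equation}

\begin{theorem}\label{thm:policy}
Let $\rho_{\rm pol}(N)\coloneqq\min\{R,\,R^2/\tau,\,R^2H/(\tau N)\}$.
\begin{enumerate}[(i)]
\item Let $n$ be the first $t$ with $N_{[t]}<\max\{4,16R/\tau\}$, and take $M_t=N_{[t]}$ for $t<n$. Then $\E[V^{\hat\pi}(s)-V^\star(s)]\le400\,\rho_{\rm pol}(N)$ for all $s\in\cS$.
\item If $\gamma\ge1/2$, there are a design, a measure $\mu$ and a state $s$ with the following property. For every rule that maps $U_1,\dots,U_N$ to a policy $\pi$, there is a noise law $\nu$ under which $\E[V^\pi(s)-V^\star(s)]\gtrsim\rho_{\rm pol}(N)$.
\end{enumerate}
\end{theorem}

Here $V^{\hat\pi}$ is computed in the true MDP, and the expectation is over the samples. The proof is in Section \ref{sec:policy}.

\subsection{The Stationary Empirical MDP}

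Let $\hat\nu$ and $\hat\mu$ be the empirical measures of all the samples, and let $Q^\circ$ be the bounded solution of $Q^\circ=c+\gamma P_{\hat\nu}T_{\hat\mu}Q^\circ$. This is the usual plug-in estimator.

\begin{theorem}\label{thm:stationary}
If $\gamma\ge1/2$, then
\[
\sup_{\mathfrak D,\nu,\mu}\big\|Q^\circ(s_0,a_0)-Q^\star(s_0,a_0)\big\|_{L^2}\asymp\min\bigg\{R,\;\rho(N,K)+\frac{RH^2}N+\tau\log\Big(1+\frac{(L-1)H^2}K\Big)\bigg\}.
\]
The upper bound holds for all $\gamma\in(0,1)$.
\end{theorem}

The proof, in Section \ref{sec:stationary}, traces the two additional terms to trajectories that use the same sample twice. The first term is harmless when $\tau\le c_{\max}-c_{\min}$. The second is not. For example, if $L\ge4$ and $K=\lceil HL\rceil$, it is of order $\tau\log H$, whereas the action term of $\rho$ is of order $\tau$.

\begin{remark}[Number of evaluations]\label{rem:cost}
Computing $\hat Q_0(s,a)$ by direct recursion takes up to $n\prod_tM_tK_t$ evaluations of $f$, which is quasi-polynomial in $1/\varepsilon$. On the other hand, any planning algorithm can be run on an empirical model by resampling the stored variables, and this consumes no further data. The stationary empirical MDP has the same $c_{\min},c_{\max},\gamma$ and $\tau$ as the true one. Whenever the unbiased multilevel estimator of \cite{MRZ} applies, Theorem \ref{thm:stationary} therefore gives accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-2})$ samples from $\nu$ and $\mu$ and a polynomial expected number of evaluations.
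\end{remark}

\section{Analysis of the Shared-Sample Estimator}\label{sec:error}

\subsection{Sketch of the Analysis}

We first normalize. Put
\[
\ell\coloneqq R/\tau=\log L,\qquad D\coloneqq(\sqrt L-1)^2,\qquad r\coloneqq(c_{\max}-c)/\tau\in[0,(1-\gamma)\ell],
\]
and let $\sS_\mu q(s)\coloneqq\log\int e^{q(s,a)}\mu(\diff a)$. This operator is monotone and convex, and commutes with the addition of constants. The function $q^\star\coloneqq(\beta-Q^\star)/\tau$ solves $q^\star=r+\gamma P_\nu v^\star$, where $v^\star\coloneqq\sS_\mu q^\star$. We refer to $r$ as the reward.

Starting from $q_n=\bar q_n=\hat q_n=0$, define three recursions:
\begin{equation}\label{eq:three}
\begin{aligned}
q_t&=r+\gamma P_\nu v_{t+1},&v_{t}&=\sS_\mu q_{t}&&\text{(exact)},\\
\bar q_t&=r+\gamma P_{\hat\nu_t}\bar v_{t+1},&\bar v_{t}&=\sS_\mu\bar q_{t}&&\text{(sampled noise)},\\
\hat q_t&=r+\gamma P_{\hat\nu_t}\hat v_{t+1},\qquad&\hat v_{t+1}&=\sS_{\hat\mu_t}\hat q_{t+1}\qquad&&\text{(sampled noise and actions)}.
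\end{aligned}
\end{equation}
Then $\hat q_t=(\beta-\hat Q_t)/\tau$ and $\bar q_t=(\beta-\bar Q_t)/\tau$. All these functions take values in $[0,\ell]$ and are jointly measurable in their arguments and the samples. The functions $\bar q_{t+1}$ and $\hat q_{t+1}$ are independent of batches $0,\dots,t$. By monotonicity,
\begin{equation}\label{eq:truncation}
0\le q^\star-q_0\le\gamma^n\ell.
\end{equation}

For a bounded random variable $X$, write $\cE^+X\coloneqq\log\E e^X$ and $\cE^-X\coloneqq-\log\E e^{-X}$. Bounding the new error in each iteration and summing would lose a factor $H$. Instead, we prove pointwise inequalities of the form
\[
\cE^-\hat q_t\ge\psi(\bar q_t),\qquad\cE^+\bar q_t\le\phi(q_t).
\]
The functions $\psi$ and $\phi$ are close to the identity, and their curvature pays for the sampling error. With constant batch sizes, the same function works at every iteration. With varying sizes, we pay only for the change of function.

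We use three elementary facts. First, for a bounded measurable random field $X$, a probability measure $\varrho$ and $\lambda\in[0,1]$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\cE^+\Big[\lambda\int X\,\diff\varrho\Big]\le\lambda\int\cE^+X\,\diff\varrho,\qquad
\cE^-\Big[\lambda\int X\,\diff\varrho\Big]\ge\lambda\int\cE^-X\,\diff\varrho.
\end{equation}
Second, let $\phi$ be concave and $\psi$ convex on $[0,\ell]$, with $\psi(x)\le x\le\phi(x)$. Writing $r=(1-\gamma)y$ with $y\in[0,\ell]$ shows that
\begin{equation}\label{eq:discount}
r+\gamma\phi(x)\le\phi(r+\gamma x),\qquad r+\gamma\psi(x)\ge\psi(r+\gamma x),\qquad x\in[0,\ell].
\end{equation}
Third, let $B_0,\dots,B_n$ be numbers with $B_n=B_{n-1}$. Summation by parts shows that the recursion
\begin{equation}\label{eq:abel}
d_n=0,\quad d_t=\gamma(d_{t+1}+B_{t+1}-B_t)\qquad\text{yields}\qquad B_0+d_0=\sum_{t<n}w_tB_t.
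\end{equation}
Accordingly, we set $M_n\coloneqq M_{n-1}$ and $K_n\coloneqq K_{n-1}$ in the inductions below.

\subsection{Analysis of the Action Samples}

\begin{lemma}\label{lem:h}
For an integer $k\ge1$, define
\[
h_k(x)\coloneqq\frac{(k-1)x+L}{k+L-x},\quad x\in[1,L],\qquad\psi_k(v)\coloneqq\log h_k(e^v),\quad v\in[0,\ell].
\]
\begin{enumerate}[(i)]
\item The function $\psi_k$ is convex, and $0\le v-\psi_k(v)\le\log(1+D/k)$.
\item If $k'\le k$, then $\psi_k-\psi_{k'}\le\log(1+D/k')-\log(1+D/k)$.
\item If $X_1,\dots,X_k$ are i.i.d.\ with values in $[1,L]$, then
\[
\E\bigg[\Big(\frac1k\sum_{j=1}^kh_k(X_j)\Big)^{-1}\bigg]\le\frac1{h_k(\E X_1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:actions}
Conditionally on the noise variables, and at every $(s,a)$,
\[
\E e^{\hat q_0-\bar q_0}\le1,\qquad\E e^{\bar q_0-\hat q_0}\le1+D/\overline K.
\]
The same holds when the $\hat\nu_t$ in \eqref{eq:three} are replaced by arbitrary deterministic probability measures.
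\end{proposition}

\begin{proof}
We treat the $\hat\nu_t$, and hence the $\bar q_t$, as deterministic. Suppose that $\cE^+\hat q_{t+1}\le\bar q_{t+1}$. Since $\hat\mu_t$ is independent of $\hat q_{t+1}$,
\[
\E e^{\hat v_{t+1}(s)}=\int\E e^{\hat q_{t+1}(s,a)}\mu(\diff a)\le e^{\bar v_{t+1}(s)}.
\]
Then \eqref{eq:holder} gives $\cE^+\hat q_t\le\bar q_t$. Backward induction proves the first inequality.

For the second, let $d_t$ be given by \eqref{eq:abel} with $B_t=\log(1+D/K_t)$. We claim that
\begin{equation}\label{eq:claim-actions}
\cE^-\hat q_t\ge\psi_{K_t}(\bar q_t)-d_t.
\end{equation}
This holds for $t=n$. Assume it for $t+1$, and put $k=K_t$ and $d=d_t/\gamma$. By Lemma \ref{lem:h}(ii),
\begin{equation}\label{eq:step-actions}
\cE^-\hat q_{t+1}\ge\psi_k(\bar q_{t+1})-d.
\end{equation}

For positive random variables $Y_j$ with harmonic means $y_j=1/\E[1/Y_j]$, the Cauchy--Schwarz inequality gives $(\sum_jy_j)^2/\sum_jY_j\le\sum_jy_j^2/Y_j$. Hence $\E[1/\sum_jY_j]\le1/\sum_jy_j$, whatever the dependence among the $Y_j$.

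Let $A'_1,\dots,A'_k$ be the actions in batch $t$. We apply this inequality to $Y_j=e^{\hat q_{t+1}(s,A'_j)}$, conditionally on these actions. With $X_j=e^{\bar q_{t+1}(s,A'_j)}$, it follows from \eqref{eq:step-actions} and Lemma \ref{lem:h}(iii) that
\[
\E e^{-\hat v_{t+1}(s)}\le e^d\,\E\bigg[\Big(\frac1k\sum_jh_k(X_j)\Big)^{-1}\bigg]\le\frac{e^d}{h_k(e^{\bar v_{t+1}(s)})}.
\]
Thus $\cE^-\hat v_{t+1}\ge\psi_k(\bar v_{t+1})-d$. By \eqref{eq:holder}, Jensen's inequality and \eqref{eq:discount},
\[
\cE^-\hat q_t\ge r+\gamma P_{\hat\nu_t}\psi_k(\bar v_{t+1})-d_t\ge r+\gamma\psi_k(P_{\hat\nu_t}\bar v_{t+1})-d_t\ge\psi_k(\bar q_t)-d_t.
\]
This proves \eqref{eq:claim-actions}. Finally, by Lemma \ref{lem:h}(i), \eqref{eq:abel} and concavity of the logarithm,
\[
\bar q_0-\cE^-\hat q_0\le B_0+d_0=\sum_{t<n}w_t\log(1+D/K_t)\le\log(1+D/\overline K).\qedhere
\]
\end{proof}

\subsection{Analysis of the Noise Samples}

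\begin{lemma}\label{lem:phi}
For $m\ge1$, define $\phi_m(v)\coloneqq\ell+m\log\frac{m+v}{m+\ell}$ on $[0,\ell]$.
\begin{enumerate}[(i)]
\item The function $\phi_m$ is concave, and $0\le\phi_m(v)-v\le\ell^2/(2m)$.
\item If $1\le m'\le m$, then $\phi_{m'}-\phi_m\le\ell^2/(2m')-\ell^2/(2m)$.
\item The function $e^{\phi_m/m}$ is affine, and $x\mapsto e^{\phi_m(\log x)}$ is concave on $[1,L]$.
\end{enumerate}
\end{lemma}

The lemma controls $\bar q_t$ from above. For a lower bound we linearize. Let $\Pi_t(\diff a|s)\coloneqq e^{q_t(s,a)-v_t(s)}\mu(\diff a)$. By Jensen's inequality, every bounded function $Z$ satisfies
\begin{equation}\label{eq:tangent}
\sS_\mu(q_t+Z)\ge v_t+\Pi_tZ.
\end{equation}
Define $Z_n\coloneqq0$, and define $Z_t$ for $t<n$ by
\begin{equation}\label{eq:Z}
q_t+Z_t=r+\gamma P_{\hat\nu_t}\big(v_{t+1}+\Pi_{t+1}Z_{t+1}\big).
\end{equation}

\begin{proposition}\label{prop:noise}
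Let $b\coloneqq\ell^2/(2\overline M)$. At every $(s,a)$,
\[
\E e^{\bar q_0-q_0}\le e^b,\qquad\bar q_0-q_0\ge Z_0,\qquad\E Z_0=0,\qquad\E Z_0^2\le2b.
\]
\end{proposition}

\begin{proof}
Backward induction in \eqref{eq:Z} gives $\E Z_t=0$ and, together with \eqref{eq:tangent}, $\bar q_t\ge q_t+Z_t$. Let $d_t$ be given by \eqref{eq:abel} with $B_t=\ell^2/(2M_t)$, so that $B_0+d_0=b$. By Lemma \ref{lem:phi}(i), it suffices to prove
\begin{equation}\label{eq:claim-noise}
\cE^+\bar q_t\le\phi_{M_t}(q_t)+d_t,\qquad\E Z_t^2\le\frac{\ell^2-q_t^2}{M_t}+2d_t.
\end{equation}
Both inequalities hold for $t=n$. Assume them for $t+1$, and put $m=M_t$, $d=d_t/\gamma$ and $v=v_{t+1}$. By Lemma \ref{lem:phi}(ii) and the definition of $d_t$,
\[
\cE^+\bar q_{t+1}\le\phi_m(q_{t+1})+d,\qquad\E Z_{t+1}^2\le(\ell^2-q_{t+1}^2)/m+2d.
\]

\emph{The exponential moment.} By the concavity in Lemma \ref{lem:phi}(iii),
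\[
\E e^{\bar v_{t+1}(s)}\le e^d\int e^{\phi_m(q_{t+1}(s,a))}\mu(\diff a)\le e^{d+\phi_m(v(s))}.
\]
Let $S_1,\dots,S_m$ be the successors of $(s,a)$ generated by batch $t$. They are i.i.d.\ and independent of $\bar v_{t+1}$. Applying \eqref{eq:holder} conditionally on them, and using that $e^{\phi_m/m}$ is affine, we get
\[
\E\exp\Big(\frac1m\sum_{i=1}^m\bar v_{t+1}(S_i)\Big)\le e^d\,\E\prod_{i=1}^me^{\phi_m(v(S_i))/m}=e^{d+\phi_m(P_\nu v(s,a))}.
\]
By \eqref{eq:holder} with $\lambda=\gamma$ and by \eqref{eq:discount}, $\cE^+\bar q_t\le r+\gamma\phi_m(P_\nu v)+d_t\le\phi_m(q_t)+d_t$.

\emph{The second moment.} We have $Z_t=\gamma(P_{\hat\nu_t}-P_\nu)v+\gamma P_{\hat\nu_t}\Pi_{t+1}Z_{t+1}$. The two terms are orthogonal, because the second has mean zero given batch $t$. Moreover, $\Pi_{t+1}q_{t+1}=v+\KL(\Pi_{t+1}|\mu)\ge v\ge0$, so $\Pi_{t+1}(q_{t+1}^2)\ge v^2$. By Jensen's inequality,
\[
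\E Z_t^2\le\gamma^2\,\frac{P_\nu(v^2)-(P_\nu v)^2}m+\gamma^2P_\nu\Pi_{t+1}\E Z_{t+1}^2
\le\gamma\,\frac{\ell^2-(P_\nu v)^2}m+2d_t.
\]
Convexity gives $q_t^2\le(1-\gamma)\ell^2+\gamma(P_\nu v)^2$, that is, $\gamma(\ell^2-(P_\nu v)^2)\le\ell^2-q_t^2$. This proves \eqref{eq:claim-noise}.
\end{proof}

\subsection{The Global Error}

The next lemma converts exponential moments into $L^2$ bounds.

\begin{lemma}\label{lem:L2}
Let $X$ be a bounded random variable and let $y,b\ge0$.
\begin{enumerate}[(i)]
\item If $\E e^X\le1$ and $\E e^{-X}\le1+y^2$, then $\|X\|_{L^2}\le2\arsinh(y/2)\le2\log(1+y)$.
\item If $\E e^X\le e^b$ and $X\ge Z$, where $\E Z=0$ and $\E Z^2\le2b$, then $\|X\|_{L^2}\le b+2\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Write $\hat q_0-q^\star=(\hat q_0-\bar q_0)+(\bar q_0-q_0)+(q_0-q^\star)$. Bound the first term by Proposition \ref{prop:actions} and Lemma \ref{lem:L2}(i), the second by Proposition \ref{prop:noise} and Lemma \ref{lem:L2}(ii), and the third by \eqref{eq:truncation}. Multiplying by $\tau$ gives \eqref{eq:error}.
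\end{proof}

\section{Proof of the Minimax Rate}\label{sec:minimax}

\subsection{The Upper Bound}\label{sec:upper}

\begin{lemma}\label{lem:allocation}
The numbers in \eqref{eq:allocation} satisfy $\sum_tN_{[t]}\le N$ and $\gamma^{t/2}\le2(N_{[t]}+1)H/N$. If $n\ge1$ and $M_t=N_{[t]}\ge1$ for all $t<n$, then $1/\overline M\le8H/N$. The same statements hold for $K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(i)]
The error never exceeds $R$. Put $y=(\sqrt L-1)\sqrt{H/K}$. By Lemma \ref{lem:allocation},
\begin{equation}\label{eq:depth}
\begin{aligned}
N_{[n]}=0&\implies\gamma^n\ell\le\sqrt2\,\ell\sqrt{H/N},\\
K_{[n]}=0&\implies\gamma^n\ell\le\sqrt2\,\ell\min\{1,\sqrt{H/K}\}\le2\sqrt2\log(1+y).
\end{aligned}
\end{equation}
The last step uses $\log(1+(\sqrt L-1)x)\ge x\ell/2$ for $x\in[0,1]$, which holds by concavity. This settles the case $n=0$. For $n\ge1$, the remaining three terms of \eqref{eq:error} are at most
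\[
4R\sqrt{H/N},\qquad4R^2H/(\tau N),\qquad2\tau\log(1+\sqrt8\,y)\le4\sqrt2\,\tau\log(1+y).
\]
Adding these bounds proves the claim.
\end{proof}

\subsection{The Lower Bound for Noise Samples}\label{sec:lower-noise}

From here to the end of the section, $\gamma\ge1/2$. We use Le Cam's inequality: if $\mathbb P_0$ and $\mathbb P_1$ are laws of the data, then every estimator $\hat\theta$ satisfies
\begin{equation}\label{eq:lecam}
\E_0|\hat\theta-\theta_0|+\E_1|\hat\theta-\theta_1|\ge|\theta_1-\theta_0|\,\big(1-\TV(\mathbb P_0,\mathbb P_1)\big).
\end{equation}
Here $\mathbb P_1$ may be a mixture of instances with the common target $\theta_1$. If $\TV\le1/2$, some instance has mean absolute error at least $|\theta_1-\theta_0|/4$. Since $\TV\le\frac12\sqrt{\chi^2}$, it suffices that $\chi^2(\mathbb P_1|\mathbb P_0)\le1$.

All our designs contain an absorbing state $\mathsf g$ with reward $(1-\gamma)\ell$, and hence value $\ell$. Other rewards are zero unless stated otherwise.

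Fix an integer $J\ge1$ and $\delta\in(0,1]$. Let $\cA=[J]$ with $\mu$ uniform, and let $\cU=\{0,1\}^J$. From $s_0$ the process moves to a state $\mathsf x$. At $\mathsf x$, action $j$ leads to a waiting state $\mathsf w_j$. From $\mathsf w_j$ the process moves to $\mathsf g$ if the noise satisfies $u_j=1$, and otherwise it stays.

Under $\nu_0$, the coordinates of the noise are independent Bernoulli variables with parameter $1/(2H)$. Under $\nu_j$, $j\in[J]$, the parameter of coordinate $j$ is raised to $(1+\delta)/(2H)$. Since $\mu$ is fixed, the sampled actions carry no information.

A waiting state with exit probability $z/H$ has value $\ell\gamma z/(1+\gamma z)$. On $[0,1]$, the derivative of this value in $z$ is at least $\ell\gamma/(1+\gamma)^2\ge2\ell/9$. Passing from $\nu_0$ to $\nu_j$ therefore raises $q^\star(\mathsf x,j)$ by an amount
\begin{equation}\label{eq:gap}
\Delta\ge\ell\delta/18
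\end{equation}
that does not depend on $j$, and leaves $q^\star(\mathsf x,i)$ unchanged for $i\ne j$. It raises the target $q^\star(s_0,a_0)$ by
\[
\gamma\log\big(1+(e^\Delta-1)/J\big)\ge\tfrac12(\Delta-\log J).
\]

Let $\Lambda_j$ be the likelihood ratio of $\nu_j^{\otimes N}$ with respect to $\nu_0^{\otimes N}$. Under $\nu_0$, these ratios are independent with mean one, and
\begin{equation}\label{eq:likelihood}
\E_0\Lambda_j^2\le(1+\delta^2/H)^N\le e^\eta,\qquad\eta\coloneqq N\delta^2/H.
\end{equation}
Choose $J=\lfloor e^\eta\rfloor$. The uniform mixture of the $\nu_j^{\otimes N}$ then has $\chi^2$-divergence at most $(e^\eta-1)/J\le1$ from $\nu_0^{\otimes N}$. Hence
\[
\mathfrak R(N,K)/\tau\ge\tfrac18\big(\ell\delta/18-\log J\big).
\]
For $\delta=\min\{1,\sqrt{H/(2N)}\}$ we have $\eta\le1/2$ and $J=1$. For $\delta=\min\{1,\ell H/(36N)\}$ we have $\log J\le\eta\le\ell\delta/36$. Together, the two choices give
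\begin{equation}\label{eq:lower-noise}
\mathfrak R(N,K)/\tau\gtrsim\min\big\{\ell,\;\ell\sqrt{H/N}+\ell^2H/N\big\}.
\end{equation}

\subsection{The Lower Bound for Action Samples}

Let $\cA=\{0,1\}$ and $p=\mu(\{1\})$, and let the transitions be deterministic. At $s_0$, the action $a_0=0$ keeps the process at $s_0$. Action $1$ earns $(1-\gamma)\ell$ and leads to $\mathsf g$. With $v=v^\star(s_0)$, the target is $q^\star(s_0,0)=\gamma v$, and
\begin{equation}\label{eq:needle}
e^v=pL+(1-p)e^{\gamma v},\qquad\text{that is,}\qquad p=p(v)\coloneqq\frac{e^v-e^{\gamma v}}{L-e^{\gamma v}}.
\end{equation}
Conversely, by uniqueness of the fixed point, every $v\in[0,\ell]$ is the value for the parameter $p(v)$.

Put $K'=\max\{K,H\}$ and $y=\sqrt{DH/K'}$. We will show that
\begin{equation}\label{eq:lower-actions}
\mathfrak R(N,K)/\tau\gtrsim\log(1+y)=\min\Big\{\ell/2,\;\log\big(1+(\sqrt L-1)\sqrt{H/K}\big)\Big\}.
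\end{equation}

\emph{The case $y\ge1$.} Compare $p=0$, for which $v=0$, with $p=1/(2K')$. The laws of the samples are at total variation distance at most $Kp\le1/2$. For the second parameter, \eqref{eq:needle} gives
\begin{equation}\label{eq:needle2}
p(L-1)=e^v-e^{\gamma v}+p(e^{\gamma v}-1)\le(1/H+p)\,ve^v.
\end{equation}
Since $L-1\ge D$ and $p\le1/(2H)$, this implies $y^2\le3ve^v\le e^{3v}-1$. Hence $v\ge\frac13\log(1+y)$, and \eqref{eq:lecam} gives \eqref{eq:lower-actions}.

\emph{The case $y<1$.} Put $u=\min\{1,\ell/2\}$. Then $y\le2u$, because $y\le\min\{1,e^{\ell/2}-1\}$. We also have
\[
\frac D{L-1}=\tanh\frac\ell4\le u\le\frac{L-1}2.
\]
Let $v\in[u/2,u]$. The numerator of $p(v)$ lies in $[u/(2H),eu/H]$ and has derivative in $[0,2e/H]$. The denominator lies in $[(L-1)/2,L-1]$ and has derivative in $[-e,0]$. Moreover, $p(v)\le(e^v-1)/(L-1)\le1/2$. Therefore
\[
p(v)\big(1-p(v)\big)\ge\frac u{4H(L-1)},\qquad0\le p'(v)\le\frac{4e+2e^2}{H(L-1)}\le\frac{26}{H(L-1)}.
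\]
Compare the values $u/2$ and $u/2+y/80$. The $\chi^2$-divergence for a single sampled action is at most
\[
\Big(\frac{26\,y}{80H(L-1)}\Big)^2\,\frac{4H(L-1)}u\le\frac{y^2}{2HD}=\frac1{2K'}.
\]
For $K$ actions it is at most $e^{1/2}-1<1$. By \eqref{eq:lecam}, $\mathfrak R(N,K)/\tau\ge y/640$, which gives \eqref{eq:lower-actions}.

\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
Part (i) gives the upper bound. Averaging \eqref{eq:lower-noise} and \eqref{eq:lower-actions} gives the lower bound.
\end{proof}

\section{Proofs of the Regret Bounds}\label{sec:policy}

Theorem \ref{thm:error} does not directly bound the regret, because the states visited by $\hat\pi$ depend on the samples. We handle this dependence by comparing with $\pi^\star$, whose trajectory is independent of the samples. The cost of this change of measure is a fraction of the regret itself, and can be absorbed.

Fix the initial state $s$, and write
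\[
\mathcal J(\pi)\coloneqq\frac{\beta-V^\pi(s)}\tau=\E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\KL(\pi_t(\cdot|s_t)|\mu)\big).
\]
Let $\mathcal J_n(\pi)$ be the contribution of the times $t<n$. Let $v^\mu:\cS\to[0,\ell]$ be the normalized value function of the policy that always samples from $\mu$. Part (i) of the next lemma is a known identity; see \cite{Mei,Liu}.

\begin{lemma}\label{lem:regret}
\leavevmode
\begin{enumerate}[(i)]
\item For every policy $\pi$, $v^\star(s)-\mathcal J(\pi)=\E\sum_{t\ge0}\gamma^t\KL(\pi_t(\cdot|s_t)|\pi^\star(\cdot|s_t))$, where the trajectory follows $\pi$.
\item We have $v^\star-v^\mu\le\ell^2/8$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:g}
Let $m\ge\max\{4,16\ell\}$ be an integer, and define $g_m(x)\coloneqq x-8(\ell^2-x^2)/m$ on $[0,\ell]$. If $X_1,\dots,X_m$ are i.i.d.\ with values in $[0,\ell]$, then
\[
\E\exp\bigg(2g_m\Big(\frac1m\sum_{i=1}^mX_i\Big)\bigg)\le\exp\big(2\,\E g_m(X_1)\big).
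\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:policy}(i)]
Let $\mathfrak r\coloneqq v^\star(s)-\E\mathcal J(\hat\pi)$. It is finite, since the densities in \eqref{eq:policy} are bounded. By Lemma \ref{lem:allocation} and the choice of $n$, we have $\gamma^n\le34\max\{1,\ell\}H/N$, and so
\begin{equation}\label{eq:policy-depth}
\gamma^n\min\{\ell,\ell^2\}\le34\,\ell^2H/N.
\end{equation}
If $n=0$, then $\hat\pi=\mu$, and the claim follows from Lemma \ref{lem:regret}(ii) and \eqref{eq:policy-depth}. Assume from now on that $n\ge1$.

Let $\hat\E$ and $\E^\star$ denote expectation over both the samples and a trajectory of the true MDP, under $\hat\pi$ and $\pi^\star$ respectively. By the chain rule, the divergence between these two laws, restricted to the samples and $(s_0,a_0,\dots,a_t,s_{t+1})$, is
\[
\cI_t\coloneqq\hat\E\sum_{j\le t}\KL\big(\hat\pi_j(\cdot|s_j)\big|\pi^\star(\cdot|s_j)\big).
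\]
Since $\sum_{t=j}^{n-1}w_t=\gamma^j$, Lemma \ref{lem:regret}(i) gives
\begin{equation}\label{eq:information}
\sum_{t<n}w_t\cI_t\le\mathfrak r,\qquad\text{and in particular}\qquad\gamma^n\cI_{n-1}\le\mathfrak r.
\end{equation}

\emph{Step 1: comparison of the estimated and true values.} Define
\[
\xi_t\coloneqq g_{M_t}\big(P_{\hat\nu_t}\bar v_{t+1}\big)-P_\nu g_{M_t}(\bar v_{t+1}).
\]
The function $g=g_{M_t}$ is convex, with $g'\ge1$ and $g(x)\le x$. Also $\hat\pi_t\bar q_t=\bar v_t+\KL(\hat\pi_t|\mu)$. By Jensen's inequality and \eqref{eq:discount},
\[
g(\bar v_t)+\KL(\hat\pi_t|\mu)\le g(\hat\pi_t\bar q_t)\le\hat\pi_tg(\bar q_t)\le\hat\pi_t\big(r+\gamma\xi_t+\gamma P_\nu g(\bar v_{t+1})\big).
\]
With $B_t=8\ell^2/M_t$, we have $g_{M_t}\le g_{M_{t+1}}+B_{t+1}-B_t$, $g_{M_0}(x)\ge x-B_0$ and $g_{M_n}(\bar v_n)\le0$. Iterating the last display and using \eqref{eq:abel} gives
\[
\E\bar v_0(s)\le\E\mathcal J_n(\hat\pi)+\gamma\,\hat\E\sum_{t<n}\gamma^t\xi_t(s_t,a_t)+8\ell^2/\overline M.
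\]
On the other hand, $\E\bar q_0\ge q_0$ by Proposition \ref{prop:noise}. Convexity of $\sS_\mu$ then yields $\E\bar v_0(s)\ge v_0(s)$. Finally, $v_0(s)\ge\mathcal J_n(\pi^\star)$, by $n$ applications of the variational inequality $\sS_\mu q\ge\pi^\star q-\KL(\pi^\star|\mu)$.

\emph{Step 2: change of measure.} Put $G_t=\sum_{j\le t}\xi_j(s_j,a_j)$. At a fixed state-action pair, $\xi_j$ depends only on batches $j,\dots,n-1$. By Lemma \ref{lem:g}, the conditional mean of $e^{2\xi_j}$ given the batches after $j$ is at most one.

Under $\E^\star$, the trajectory is independent of the samples. Integrating out batches $0,1,\dots,t$ in this order therefore gives $\E^\star e^{2G_t}\le1$. The Donsker--Varadhan inequality implies $\hat\E G_t\le\cI_t/2$. By \eqref{eq:information},
\[
\hat\E\sum_{t<n}\gamma^t\xi_t(s_t,a_t)=\sum_{t<n}w_t\,\hat\E G_t\le\mathfrak r/2.
\]
Together with Step 1, this gives $\mathcal J_n(\pi^\star)-\E\mathcal J_n(\hat\pi)\le\mathfrak r/2+8\ell^2/\overline M$.

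\emph{Step 3: the times $t\ge n$.} We have
\[
\mathfrak r=\mathcal J_n(\pi^\star)-\E\mathcal J_n(\hat\pi)+\gamma^n\big[\E^\star v^\star(s_n)-\hat\E v^\mu(s_n)\big].
\]
The bracket is at most $\ell$. By Lemma \ref{lem:regret}(ii) and Pinsker's inequality, it is also at most $\ell^2/8+\ell\sqrt{\cI_{n-1}/2}\le\ell^2+\cI_{n-1}/4$. Using \eqref{eq:information} again,
\[
\mathfrak r\le\tfrac34\mathfrak r+8\ell^2/\overline M+\gamma^n\min\{\ell,\ell^2\}.
\]
Lemma \ref{lem:allocation} and \eqref{eq:policy-depth} now give $\mathfrak r\le392\,\ell^2H/N$. Since $n\ge1$, we have $N/H\ge N_{[0]}\ge\max\{1,\ell\}$, and thus $\tau\ell^2H/N=\rho_{\rm pol}(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}(ii)]
Use the design of Section \ref{sec:lower-noise}, started at $\mathsf x$, with the noise laws $\nu_1,\dots,\nu_J$. Under $\nu_j$, the optimal action distribution at $\mathsf x$ is $\pi^{(j)}(i)\propto e^{\Delta\mathbf 1\{i=j\}}$. Let $\pi_0$ be the learned distribution of the first action. By Lemma \ref{lem:regret}(i), the normalized regret is at least $\KL(\pi_0|\pi^{(j)})$. We make two choices of $(J,\delta)$.

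First, take $J=2$ and $\delta=\min\{1,\sqrt{H/(3N)}\}$. By \eqref{eq:likelihood}, the two laws of the samples are at total variation distance at most $\frac12\sqrt{2(e^{1/3}-1)}\le\frac12$. Also $\pi^{(1)}(1)-\pi^{(2)}(1)=\tanh(\Delta/2)$. By \eqref{eq:lecam}, Pinsker's inequality and \eqref{eq:gap}, the expected normalized regret under one of the two laws is at least
\begin{equation}\label{eq:policy-lower1}
\tfrac18\tanh^2(\Delta/2)\gtrsim\min\{1,\ell^2,\ell^2H/N\}.
\end{equation}

Second, take $\delta=\min\{1,\ell H/(72N)\}$, so that $\eta\le\ell\delta/72$, and take $J=\lceil4e^\eta\rceil\le5e^\eta$. The entropy of $\pi_0$ is at most $\log J$, so $\KL(\pi_0|\pi^{(j)})\ge\Delta(1-\pi_0(j))-\log J$. By the Cauchy--Schwarz inequality,
\[
\frac1J\sum_j\E_j\pi_0(j)=\frac1J\,\E_0\sum_j\Lambda_j\pi_0(j)\le\sqrt{e^\eta/J}\le\frac12.
\]
Under some $\nu_j$, the expected normalized regret is therefore at least
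\begin{equation}\label{eq:policy-lower2}
\Delta/2-\eta-\log5\ge72^{-2}\min\{\ell,\ell^2H/N\}-\log5.
\end{equation}
If $\min\{\ell,\ell^2H/N\}\ge2\cdot72^2\log5$, the claim follows from \eqref{eq:policy-lower2}. Otherwise it follows from \eqref{eq:policy-lower1}.
\end{proof}

\section{Analysis of the Stationary Empirical MDP}\label{sec:stationary}

Write $q^\star[\nu,\mu]$ for the normalized optimal Q-function with noise law $\nu$ and reference measure $\mu$. Then $(\beta-Q^\circ)/\tau=q^\star[\hat\nu,\hat\mu]$. We replace $\nu$ by $\hat\nu$ first, and then $\mu$ by $\hat\mu$. In each step we pass through a recursion that samples without replacement. That recursion can be compared with the shared-sample estimator, averaged over all ways of forming the batches.

\subsection{The Upper Bound}

\paragraph{Step 1: the noise law.}
Let $n$ be the first $t$ with $N_{[t]}=0$, and let $M_t=N_{[t]}$ for $t<n$. We show that
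\begin{equation}\label{eq:stat-noise}
\big\|q^\star[\hat\nu,\mu]-q^\star[\nu,\mu]\big\|_{L^2}\lesssim\ell\sqrt{H/N}+\ell^2H/N+\ell H^2/N
\end{equation}
at every $(s,a)$. For $n=0$ this follows from \eqref{eq:depth}, so assume $n\ge1$.

For $I\subset[N]$ with $|I|=N-t$, define $\tilde q_t^I=0$ if $t=n$, and otherwise
\[
\tilde q_t^I(s,a)=r(s,a)+\frac\gamma{|I|}\sum_{i\in I}\big(\sS_\mu\tilde q_{t+1}^{I\setminus\{i\}}\big)\big(f(s,a,U_i)\big).
\]
Let $\E_I$ denote the average, with the samples held fixed, over all ways of filling batches $t,\dots,n-1$ with distinct indices from $I$. There are enough indices, since $\sum_{j\ge t}M_j\le N-t$. Given that a specified position of batch $t$ holds $i$, the later batches are filled uniformly from $I\setminus\{i\}$. Hence
\[
\E_I\bar q_t(s,a)=r(s,a)+\frac\gamma{|I|}\sum_{i\in I}\big(\E_{I\setminus\{i\}}\sS_\mu\bar q_{t+1}\big)\big(f(s,a,U_i)\big),
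\]
and the analogous identity holds for \eqref{eq:Z}. Backward induction now gives
\[
q_t+\E_IZ_t\le\tilde q_t^I\le\E_I\bar q_t,
\]
where the left inequality uses \eqref{eq:tangent} and the right one uses convexity of $\sS_\mu$.

Proposition \ref{prop:noise} applies to each way of filling the batches. By Jensen's inequality, $X=\tilde q_0^{[N]}-q_0$ and $Z=\E_{[N]}Z_0$ satisfy the hypotheses of Lemma \ref{lem:L2}(ii). Thus $\|\tilde q_0^{[N]}-q_0\|_{L^2}\le b+2\sqrt b$, where $b\le4\ell^2H/N$ by Lemma \ref{lem:allocation}.

Next, let $q_n^\circ=0$ and $q_t^\circ=r+\gamma P_{\hat\nu}\sS_\mu q_{t+1}^\circ$. The uniform distributions on $I$ and $[N]$ are at total variation distance $t/N$. Therefore $e_t\coloneqq\max_I\|q_t^\circ-\tilde q_t^I\|_\infty$ satisfies $e_t\le\gamma(e_{t+1}+\ell t/N)$, and $e_0\le\ell H^2/N$. Applying \eqref{eq:truncation} to both noise laws and using \eqref{eq:depth} proves \eqref{eq:stat-noise}.

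\paragraph{Step 2: the reference measure.}
Condition on the noise variables. Now let $n$ be the first $t$ with $K_{[t]}=0$, and let $K_t=K_{[t]}$ for $t<n$. We show that
\begin{equation}\label{eq:stat-actions}
\big\|q^\star[\hat\nu,\hat\mu]-q^\star[\hat\nu,\mu]\big\|_{L^2}\lesssim\log\big(1+\sqrt{DH/K}\big)+\log\big(1+(L-1)H^2/K\big).
\end{equation}
As before, we may assume $n\ge1$. Define $\bar q_t$ and $\hat q_t$ by \eqref{eq:three} with every $\hat\nu_t$ equal to $\hat\nu$. For $I\subset[K]$ with $|I|=K-t$, define $\tilde q_t^I=0$ if $t=n$, and otherwise
\[
\tilde q_t^I=r+\gamma P_{\hat\nu}\tilde v^I,\qquad e^{\tilde v^I(s)}=\frac1{|I|}\sum_{i\in I}\exp\big(\tilde q_{t+1}^{I\setminus\{i\}}(s,A_i)\big).
\]
Since $\tilde q_{t+1}^{I\setminus\{i\}}$ is independent of $A_i$, the first induction in the proof of Proposition \ref{prop:actions} gives $\cE^+\tilde q_t^I\le\bar q_t$.

Let $\E_I$ now average over the ways of filling the action batches. We claim that $\log\E_Ie^{\hat q_t}\le\tilde q_t^I$. This holds for $t=n$. If it holds for $t+1$, then
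\[
\E_Ie^{\hat v_{t+1}(s)}=\frac1{|I|}\sum_{i\in I}\E_{I\setminus\{i\}}e^{\hat q_{t+1}(s,A_i)}\le e^{\tilde v^I(s)},
\]
and \eqref{eq:holder}, applied to $\E_I$, gives the claim for $t$. By Jensen's inequality, $\exp(-\tilde q_0^{[K]})\le\E_{[K]}e^{-\hat q_0}$. Hence $\tilde q_0^{[K]}$ satisfies both bounds of Proposition \ref{prop:actions}. Lemmas \ref{lem:L2}(i) and \ref{lem:allocation} yield
\[
\big\|\tilde q_0^{[K]}-\bar q_0\big\|_{L^2}\le2\log\big(1+\sqrt{8DH/K}\big).
\]

Finally, let $q_n^\circ=0$ and $q_t^\circ=r+\gamma P_{\hat\nu}\sS_{\hat\mu}q_{t+1}^\circ$. Let $\epsilon_t^\pm$ be the supremum of $(q_t^\circ-\tilde q_t^I)_\pm$ over $I$, $s$ and $a$. Split the average defining $\sS_{\hat\mu}$ into the indices in $I$ and the remaining fraction $\theta=t/K$. Since all functions take values in $[0,\ell]$,
\[
(1-\theta)e^{-\epsilon_{t+1}^-}+\theta/L\le\exp\big(\sS_{\hat\mu}q_{t+1}^\circ-\tilde v^I\big)\le(1-\theta)e^{\epsilon_{t+1}^+}+\theta L.
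\]
Using concavity of the logarithm on the left and $x^\gamma-1\le\gamma(x-1)$ on the right, we obtain
\[
\epsilon_t^-\le\gamma\big(\epsilon_{t+1}^-+\ell t/K\big),\qquad e^{\epsilon_t^+}-1\le\gamma\big(e^{\epsilon_{t+1}^+}-1+(L-1)t/K\big).
\]
Thus $\epsilon_0^+\le\log(1+(L-1)H^2/K)$. Also $\epsilon_0^-\le\ell\min\{1,H^2/K\}$, which is at most the same quantity by concavity. Together with \eqref{eq:truncation} and \eqref{eq:depth}, this proves \eqref{eq:stat-actions}.

The normalized error never exceeds $\ell$, so \eqref{eq:stat-noise} and \eqref{eq:stat-actions} give the upper bound in Theorem \ref{thm:stationary}.

\subsection{The Lower Bound}

Let $\gamma\ge1/2$, so that $H\ge2$ and $\gamma^H\ge1/4$. By Theorem \ref{thm:minimax}, the worst-case error is at least of order $\rho(N,K)$. It remains to exhibit the two additional terms. In both examples, $\cS$ is the disjoint union of $\{\mathsf g\}$ and the spaces $[0,1]^j$, $j\ge0$, and $s_0$ is the empty sequence.

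\emph{Repeated noise.} Take a single action, and let $\nu$ be uniform on $[0,1]$. The state records the past noise values, and moves to $\mathsf g$ at the first repetition. The true value is zero. Under $\hat\nu$, a repetition occurs among the first $d=\lfloor H\rfloor$ draws with probability at least $1-e^{-d(d-1)/(2N)}$. The normalized error is therefore at least
\[
\gamma^d\ell\big(1-e^{-d(d-1)/(2N)}\big)\gtrsim\ell\min\{1,H^2/N\}.
\]

\emph{Repeated actions.} Let $\mu$ be uniform on $[0,1]$. The state records the past actions. Repeating an action earns $(1-\gamma)\ell$ and leads to $\mathsf g$. Repetitions are $\mu$-null, so $q^\star(s_0,a_0)=0$.

Almost surely, $a_0,A_1,\dots,A_K$ are distinct. In the empirical MDP, let $u_j$ be the value of a state whose record contains exactly $j$ of the sampled actions. Then the estimate is $\gamma u_0$, and
\[
u_K=\ell,\qquad e^{u_j}=\frac jKL+\Big(1-\frac jK\Big)e^{\gamma u_{j+1}},\quad j<K.
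\]
By backward induction, $\gamma u_{j+1}\le u_j\le u_{j+1}$. With $d=\min\{\lfloor H\rfloor,K\}$, it follows that $\gamma u_0\ge u_d/8$. If $d=K$, then $u_d=\ell$ and we are done.

Otherwise, $v=u_d$ satisfies $e^v\ge pL+(1-p)e^{\gamma v}$ with $p=d/K\ge H/(2K)$. As in \eqref{eq:needle2}, $p(L-1)\le(1/H+p)ve^v$. Hence
\[
e^{4v}-1\ge4ve^v\ge4(L-1)\frac{pH}{1+pH}\ge(L-1)\min\{1,H^2/K\}.
\]
The normalized error is thus at least $\frac1{32}\min\{\ell,\log(1+(L-1)H^2/K)\}$. This completes the proof of Theorem \ref{thm:stationary}.\qed

\section{Conclusion and Future Work}

We have determined how many independent noise variables and reference actions are needed to estimate an optimal Q-value of an entropy-regularized MDP on Polish spaces. Plain sampled value iteration is optimal in both counts when its samples are shared within an iteration and renewed between iterations. Its Gibbs policy also has optimal regret when the reference measure is known. Sharing samples across iterations adds an error that we have identified up to universal constants.

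Several questions remain. We have not determined the minimax regret when the reference measure is also known only through samples, nor the regret of the stationary policy induced by $Q^\circ$. Our proofs also use the independence of the samples in an essential way, and it would be useful to treat a record produced by a mixing process.

\appendix

\section{Proofs of Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:h}]
Both $\log((k-1)e^v+L)$ and $-\log(k+L-e^v)$ are convex in $v$, so $\psi_k$ is convex. Put $x=e^v$, $\zeta=L/x-1$ and $\zeta'=L-x$. Then $\zeta\ge0$ and
\[
\zeta'-\zeta=L+1-x-L/x\in[0,D].
\]
Since $h_k(x)/x=(k+\zeta)/(k+\zeta')$, we have
\[
v-\psi_k(v)=\int_k^\infty\Big(\frac1{z+\zeta}-\frac1{z+\zeta'}\Big)\diff z.
\]
The integrand lies between $0$ and $\frac1z-\frac1{z+D}$. Integrating over $[k,\infty)$ proves (i), and integrating over $[k',k]$ proves (ii).

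For (iii), write $y=k+L-x>0$ and $W=k(k+L-1)$, so that $h_k(x)=W/y-(k-1)$. For $C\ge k-1$, the function
\[
\frac1{C+h_k(x)}=\frac y{(C-k+1)\,y+W}
\]
is concave in $y$, and hence in $x$. Since $h_k\ge h_k(1)=1$, any sum of $k-1$ values of $h_k$ is such a constant $C$. Thus $(x_1,\dots,x_k)\mapsto k/\sum_jh_k(x_j)$ is concave in each variable separately. By independence, Jensen's inequality can be applied to one variable at a time, which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
Concavity of $\phi_m$ is clear. The bounds in (i) and (ii) follow from
\[
\phi_m(v)-v=\int_v^\ell\frac x{m+x}\,\diff x,\qquad0\le\frac1{m'+x}-\frac1{m+x}\le\frac1{m'}-\frac1m.
\]
For (iii), $e^{\phi_m(v)/m}$ is a positive multiple of $m+v$. The function $e^{\phi_m(\log x)}$ is a positive multiple of $(m+\log x)^m$, whose second derivative is $-m(m+\log x)^{m-2}(1+\log x)/x^2<0$ for $x\ge1$.
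\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:L2}]
(i) The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. By Jensen's inequality,
\[
4\sinh^2\big(\|X\|_{L^2}/2\big)=2\cosh\|X\|_{L^2}-2\le\E\big[e^X+e^{-X}\big]-2\le y^2.
\]
The second bound follows from $\arsinh x\le\log(1+2x)$ for $x\ge0$.

(ii) Put $Y=X-b$. Then $\E e^Y\le1$ and $\E Y\ge-b$, so $\E Y_+^2\le2\,\E[e^Y-1-Y]\le2b$. Also $\E X_-^2\le\E Z^2\le2b$. Since $|X|\le b+Y_++X_-$ and $Y_+X_-=0$, we obtain $\|X\|_{L^2}\le b+\sqrt{4b}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:allocation}]
Put $m=(1-\sqrt\gamma)N$, so that $m\ge N/(2H)$. The first claim follows by summing a geometric series, and the second from $m\gamma^{t/2}<N_{[t]}+1$. If $N_{[t]}\ge1$, then $N_{[t]}\ge m\gamma^{t/2}/2$. Since $w_{n-1}=\sum_{t\ge n-1}(1-\gamma)\gamma^t$ and $\gamma^{-t/2}$ increases with $t$,
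\[
\frac1{\overline M}\le\frac2m\sum_{t\ge0}(1-\gamma)\gamma^{t/2}=\frac{2(1+\sqrt\gamma)}m\le\frac{8H}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
(i) Since $\pi^\star$ has density $e^{q^\star-v^\star}$ with respect to $\mu$,
\[
\KL(\pi_t|\pi^\star)=\KL(\pi_t|\mu)-\pi_t(r+\gamma P_\nu v^\star)+v^\star.
\]
Evaluate this at $s_t$, multiply by $\gamma^t$, take expectations and sum over $t$. The terms involving $v^\star$ telescope.

(ii) Let $\cI'_t$ be the divergence of the law of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi^\star$ from its law under $\mu$. By the chain rule, the expected discounted entropy penalty of $\pi^\star$ equals $(1-\gamma)\sum_t\gamma^t\cI'_t$. By Pinsker's inequality, the expected rewards at time $t$ differ by at most $(1-\gamma)\ell\sqrt{\cI'_t/2}$. Hence
\[
v^\star(s)-v^\mu(s)\le(1-\gamma)\sum_{t\ge0}\gamma^t\Big(\ell\sqrt{\cI'_t/2}-\cI'_t\Big)\le\ell^2/8.\qedhere
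\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:g}]
Write $g=g_m$. On $[0,\ell]$ we have $1\le g'\le2$ and $g''=16/m\le4$. For $y_i=g(x_i)$ and $z=\frac1m\sum_ix_i$, define $F(y_1,\dots,y_m)=e^{2g(z)}$. Then
\[
\partial_{y_i}F=\frac{2F\,g'(z)}{m\,g'(x_i)}>0,
\]
and the derivative of $\log\partial_{y_i}F$ with respect to $x_i$ is
\[
\frac1m\Big(2g'(z)+\frac{g''(z)}{g'(z)}\Big)-\frac{g''(x_i)}{g'(x_i)}\le\frac8m-\frac8m=0.
\]
As $y_i$ increases with $x_i$, the function $F$ is concave in each $y_i$. Applying Jensen's inequality to one variable at a time gives $\E F(g(X_1),\dots,g(X_m))\le F(y,\dots,y)=e^{2y}$, where $y=\E g(X_1)$.
\end{proof}

\end{document}
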